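# Sharp excess risk bounds for compressive ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reeve and Kabán bounded the excess risk of an ensemble of $m$ empirical risk minimisers, each trained on its own random $k$-dimensional compression of a sample of size $n$. Their bound is the sum of a compressibility term, a statistical term and an ensemble term of order $\log(1/\delta)/m$. We prove a sharp form of this theorem. First, the ensemble term can be deleted as soon as $m\ge\log(1/\delta)$, provided the members are combined by a majority vote, a median or a trimmed average. Second, the factor $\log n$ in the statistical term can be replaced by $\min\{\log(n/k),1/(1-\alpha)\}$, where $\alpha$ is the Bernstein–Tsybakov exponent. This holds for loss classes of pseudo-dimension $O(k)$ whenever the loss is convex and Lipschitz or the label set is finite. Both improvements have matching lower bounds. We then determine exact minimax rates for the classification and regression classes of Reeve and Kabán, the latter for a family of losses that includes the logistic loss. The main tool is a sequence of approximate envelopes built from the Bernstein–Tsybakov condition.

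## 1 Introduction

In compressive learning a predictor is fitted to a low-dimensional random image of the features (Arriaga and Vempala, 2006; Calderbank et al., 2009). One compression may be unlucky, so it is usual to draw several and combine the fitted predictors (Durrant and Kabán, 2015; Cannings and Samworth, 2017). The strongest general guarantee that we know for such ensembles is Theorem 2 of Reeve and Kabán (2021), henceforth RK. It states that, with probability at least $1-\delta$, an ensemble $\hat\phi$ of $m$ compressive empirical risk minimisers (ERMs) has excess risk

$$
\mathcal E(\hat\phi)\le C\left\{\psi_P(k)+\Big(\frac{k\log_+n+\log_+(1/\delta)}{n}\Big)^{\frac1{2-\alpha}}+\frac{\log_+(1/\delta)}{m}\right\}.\tag{1}
$$

Here $\psi_P(k)$ is the mean approximation error after compression and $\log_+x=\max\{\log x,1\}$. From (1), RK derive rates for classification and regression that are minimax optimal up to logarithmic factors. Two questions remain.

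The first is how many members an ensemble needs. The last term of (1) is negligible only when $m$ grows polynomially in $n$. Its order agrees with the speed $1/m$ at which the error of a majority vote approaches its limit (Lopes, 2020). However, (1) asks only that the excess risk be controlled up to a constant factor, and this may happen much sooner.

The second is whether the factor $\log n$ is needed. Such a factor already appears in the ERM bounds of Massart and Nédélec (2006), and Giné and Koltchinskii (2006) remove it under additional conditions on local envelopes. Recently Hanneke, Wang and Xu (2026) obtained the logarithm-free rate for binary classification under Tsybakov noise with $\alpha<1$. They assume that the Bayes classifier lies in the class, and they use a new algorithm that isolates regions of different noise levels. Their theorem does not apply to (1), where the loss is general, the members are ERMs, and the compressed classes need not contain the Bayes predictor.

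### 1.1 Overview of contributions

Write $\ell_\alpha(x)=\min\{\log_+x,\,1/(1-\alpha)\}$, with $1/0=\infty$. For $m\ge\log(1/\delta)$, our main result (Theorem 2) replaces (1) by

$$
\mathcal E(\hat\phi)\le C\left\{\psi_P(k)+\Big(\frac{k\,\ell_\alpha(n/k)+\log_+(1/\delta)}{n}\Big)^{\frac1{2-\alpha}}\right\}.\tag{2}
$$

- The ensemble term is removed under the assumptions of RK alone, and $\psi_P(k)$ can be replaced by a quantile of the approximation error. For binary classification the algorithm is unchanged. For other losses one takes a median, or discards half of the members before averaging.
- The logarithm is reduced to $\ell_\alpha$ under two structural conditions that hold in every example of RK. No further condition is placed on the distribution. In particular, there is no logarithm when $\alpha<1$.
- The statistical term in (2) is optimal, uniformly in $\alpha\in[0,1]$, and the ensemble size has the optimal order. The covering condition of RK does not suffice to remove the logarithm (Theorem 3).
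- On the classification class of RK, compressive ensembles attain the minimax rate up to a constant (Theorem 4). On their regression class, the known bounds were $1/n$ and $\log^2n/n$. We show that the larger one is correct for the logistic loss, among others (Theorem 5).

## 2 Problem setting

Let $\mathcal X$ and $\mathcal Y$ be complete separable metric spaces and let $\mathcal V$ be a compact metric space. The loss $\mathcal L:\mathcal V\times\mathcal Y\to[0,\infty)$ is measurable, and continuous in its first argument. We observe an i.i.d. sample $(X_j,Y_j)_{j\in[n]}$ from a distribution $P$, with empirical measure $P_n$. We write $Qh=\int h\,dQ$.

Let $\phi^*$ be a Bayes predictor. It exists and minimises the conditional risk at almost every $x$ (RK, Appendix C). For a measurable $\phi:\mathcal X\to\mathcal V$ put

$$
g_\phi(x,y)=\mathcal L(\phi(x),y)-\mathcal L(\phi^*(x),y),\qquad \mathcal E(\phi)=Pg_\phi .
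$$

### 2.1 Learning from compressed data

Let $\nu_k$ be a distribution on maps $A:\mathcal X\to\mathbb R^k$, and let $\mathcal F_k$ be a class of measurable maps $\mathbb R^k\to\mathcal V$.

**Algorithm 1.**

1. Draw $A_1,\dots,A_m\sim\nu_k$, independently of each other and of the sample.
2. For each $i$, choose $\hat\phi_i\in\{f\circ A_i:f\in\mathcal F_k\}$ with empirical risk within $1/n$ of the infimum.
3. Combine the members into $\hat\phi$ by one of the following rules.
   - *Median*, for $\mathcal V\subseteq\mathbb R$. Let $\hat\phi(x)$ be one of the values $\hat\phi_i(x)$ such that at least $m/2$ of them are $\le\hat\phi(x)$ and at least $m/2$ are $\ge\hat\phi(x)$. For $\mathcal V=\{-1,1\}$ this is the majority vote.
   - *Trimmed average*. Keep the $\lceil m/2\rceil$ members of smallest empirical risk, and apply an averaging function $\mathrm{Ens}$ to them pointwise.

We assume that $(A,x)\mapsto A(x)$ and all selections are measurable. We also assume that every member of $\mathcal F_k$ is the pointwise limit of a sequence from a fixed countable subclass. The symbols $C$ and $c$ denote positive constants that may change from line to line.

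## 3 General framework and main upper bound

### 3.1 Initial assumptions

Assumptions 1, 2, 3(b) and 4 contain the hypotheses under which RK prove (1).

**Assumption 1 (Bounded loss).** $\mathcal L\le b$ for some $b\ge1$.

**Assumption 2 (Bernstein–Tsybakov condition).** There are $\alpha\in[0,1]$ and $C_B\ge1$ such that $Pg_\phi^2\le C_B\,\mathcal E(\phi)^\alpha$ for all measurable $\phi:\mathcal X\to\mathcal V$.

**Assumption 3 (Combination rule).** One of the following holds.

(a) The median is used, and either $\mathcal V\subset\mathbb R$ has two points, or $\mathcal V$ is an interval and $\mathcal L$ is convex in its first argument.

(b) The trimmed average is used, and $\mathcal E(\mathrm{Ens}(\phi_1,\dots,\phi_s))\le\frac{\Lambda_{\rm qc}}s\sum_{i\le s}\mathcal E(\phi_i)$ for every finite sequence of predictors.

**Assumption 4 (Covering numbers).** The loss is $\Lambda_{\rm Lip}$-Lipschitz in its first argument. There are $C_{\rm cn},\beta\ge1$ such that, for all $n>k$ and $\epsilon\in(0,1]$, the $\epsilon$-covering number of $\mathcal F_k$ in the empirical $L^2$ metric of any $n$ points is at most $(\beta n/\epsilon)^{C_{\rm cn}k}$.

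To remove the logarithm we replace Assumption 4 by the next two conditions. The pseudo-dimension of a class of real functions $h$ is the VC dimension of the sets $\{(z,t):h(z)>t\}$.

**Assumption 5 (Pseudo-dimension).** The class $\{(u,y)\mapsto\mathcal L(f(u),y):f\in\mathcal F_k\}$ has pseudo-dimension at most $C_{\rm pd}k$.

**Assumption 6 (Finite rank).** There are $q\in\mathbb N$ and $M\ge0$ with the following property. Let $Q$ be any distribution on $\mathcal Y$, let $v^*$ minimise $v\mapsto Q\mathcal L(v,\cdot)$, and put $g_v=\mathcal L(v,\cdot)-\mathcal L(v^*,\cdot)$. Then some subspace $S\subseteq L^2(Q)$ of dimension at most $q$ satisfies

$$
\min_{h\in S}Q(g_v-h)^2\le M\,Qg_v\qquad\text{for all }v\in\mathcal V.
$$

Assumption 6 concerns only the loss. The following lemma is proved in Appendix A.

**Lemma 1.** *Let the loss be bounded. Assumption 6 holds if $\mathcal Y$ or $\mathcal V$ is finite. It also holds if $\mathcal V\subset\mathbb R^q$ is convex and $\mathcal L$ is convex and $\Lambda_{\rm Lip}$-Lipschitz in its first argument. Assumption 5 holds with $C_{\rm pd}=20$ if $\mathcal V$ and $\mathcal L$ are as in Assumption 3(a) and $\mathcal F_k$ has pseudo-dimension at most $k+1$.*

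Halfspaces and clipped affine functions on $\mathbb R^k$ have pseudo-dimension at most $k+1$. Lemma 1 therefore covers the three examples of RK, which use the zero-one, squared and logistic losses. It also covers bounded absolute, quantile and hinge losses.

### 3.2 Compressibility

Let $a(A)=\inf_{f\in\mathcal F_k}\mathcal E(f\circ A)$. The compressibility function of RK is $\psi_P(k)=\int a\,d\nu_k$. We work with the quantile

$$
\psi_P(k;p)=\min\{z\ge0:\nu_k(a(A)>z)\le p\},\qquad p\in(0,1).
$$

Markov's inequality gives $\psi_P(k;p)\le\psi_P(k)/p$. The quantile is much smaller than the mean when the mean is driven by rare bad compressions.

### 3.3 Main upper bound

**Theorem 2.** *Suppose that Assumptions 1–3 hold. Suppose also that either*

*(i) Assumption 4 holds, and set $D=k\log_+n$; or*

*(ii) Assumptions 5 and 6 hold, and set $D=k\,\ell_\alpha(n/k)$.*

*Let $n,k,m\in\mathbb N$, $\delta\in(0,1)$ and $p=\frac1{16}(\delta/2)^{4/m}$. With probability at least $1-\delta$, the output of Algorithm 1 satisfies*

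$$
\mathcal E(\hat\phi)\le C\left\{\psi_P(k;p)+\Big(\frac{D+\log_+(1/\delta)}{n}\Big)^{\frac1{2-\alpha}}\right\}.
$$

*The constant $C$ depends only on the constants in the assumptions, and not on $\alpha$. If $m\ge\log(1/\delta)$, then $\psi_P(k;p)$ may be replaced by $\psi_P(k)$.*

When $m<\log(1/\delta)$, the right side of (1) exceeds a constant. Case (i) therefore deletes the ensemble term throughout the range in which (1) is informative. Case (ii) gives (2).

**Theorem 3 (Sharpness).** *There is a universal constant $c>0$ for which the following hold.*

*(a) Let $\alpha\in[0,1]$, $k\ge2$, $n\ge3k$ and $\delta\in[e^{-n},1/12]$. Take the zero-one loss, $\mathcal X=\mathbb R^k$, the identity compression and the class of halfspaces. For every empirical predictor there is a $P$ with $\psi_P(k)=0$, satisfying Assumption 2 with $C_B=4$, such that with probability at least $\delta$,*

$$
\mathcal E(\hat\phi)\ge c\Big(\frac{k\,\ell_\alpha(n/k)+\log(1/\delta)}n\Big)^{\frac1{2-\alpha}}.
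$$

*(b) Let $\alpha\in(0,1]$ and $n\ge3k$. Take the absolute loss on $[-1,1]$, $\mathcal X=\mathbb R^k$ and the identity compression. Some class $\mathcal F_k$ satisfies Assumption 4 with $\beta=1$ and $C_{\rm cn}=45/\alpha$, and has the following property. For every empirical predictor there is a $P$ with $\psi_P(k)=0$, satisfying Assumption 2 with $C_B=10$, such that $\mathcal E(\hat\phi)\ge c\,(k\log(n/k)/n)^{1/(2-\alpha)}$ with probability at least $1/3$.*

*(c) For all $m\in\mathbb N$ and $\delta\in(0,1)$ there is a noiseless classification problem with $k=1$, the class of halfspaces and $\psi_P(1)>0$, with the following property. For every $n$, any predictor that sees the test point only through $A_1(x),\dots,A_m(x)$ has excess risk at least $\delta^{-1/m}\psi_P(1)$ with probability at least $\delta$.*

Letting $n\to\infty$ in part (c) shows that no combination rule satisfies (2) unless $m$ is at least of order $\log(1/\delta)$. We prove Theorem 2 in Section 5 and Theorem 3 in Section 6.

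## 4 Exact minimax rates for compressive classification and regression

In this section $\mathcal X=\mathbb R^d$, and no constant depends on $d$. Constants may depend on the loss, on $C_{\rm JL}$ below, and on the parameters of the distribution classes other than $\theta$.

**Assumption 7 (Johnson–Lindenstrauss property).** The maps $A$ are linear, and for all $k$, $x$ and $\epsilon\in(0,1)$,

$$
\nu_k\big(\,\big|\|Ax\|^2-\|x\|^2\big|>\epsilon\|x\|^2\big)\le2e^{-k\epsilon^2/C_{\rm JL}}.
$$

For linear maps, a union bound shows that this is equivalent to the corresponding assumption of RK, up to the value of $C_{\rm JL}$.

### 4.1 Classification with a geometric margin condition

Take the zero-one loss with $\mathcal V=\mathcal Y=\{-1,1\}$, let $\mathcal F_k$ be the halfspaces, and use the majority vote. Put $\eta(x)=P(Y=1\mid X=x)$ and $d\mu=|2\eta-1|\,dP_X$, so that $\mathcal E(\phi)=\mu(\phi\ne\phi^*)$.

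Fix $\gamma,\rho>0$, $\alpha\in[0,1)$, $C_G,C_M,C_T\ge1$ and $\theta\in[0,1]$. The class $\mathcal P_{0,1}(\theta)$ of RK consists of those $P$ for which some unit vector $w_\circ$ and some $t_\circ\in\mathbb R$ satisfy the following conditions.

- The classifier $\operatorname{sgn}(w_\circ^\top x-t_\circ)$ has excess risk at most $\theta$.
- For all $s>0$, $\ \mu(|w_\circ^\top x-t_\circ|\le s)\le C_Gs^\gamma$ and $\mu(\|x\|>s)\le C_Ms^{-\rho}$.
- For all $\epsilon\in(0,1)$, $\ P_X(|2\eta-1|\le\epsilon)\le C_T\epsilon^{\alpha/(1-\alpha)}$.

Write $\kappa=\gamma\rho/(\gamma+\rho)$.

**Theorem 4.** *Under Assumption 7, for all $P\in\mathcal P_{0,1}(\theta)$ and all $n,k,m,\delta$, with probability at least $1-\delta$,*

$$
\mathcal E(\hat\phi)\le C\left\{\Big(\frac{1+m^{-1}\log(1/\delta)}k\Big)^{\kappa/2}+\Big(\frac{k+\log_+(1/\delta)}n\Big)^{\frac1{2-\alpha}}+\theta\right\}.
$$

*In particular, for $k=\lceil n^{2/(2+\kappa(2-\alpha))}\rceil$ and every $m\ge1$,*

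$$
\mathbb E\,\mathcal E(\hat\phi)\le C\Big\{n^{-\frac{\gamma\rho}{2(\gamma+\rho)+\gamma\rho(2-\alpha)}}+\theta\Big\}.\tag{3}
$$

If $d\ge n$ and $C_G\ge2^{\gamma/2}$, Theorem 5 of RK bounds the minimax expected excess risk from below by a constant multiple of the right side of (3). So (3) is the exact minimax rate. The proof also requires removing a factor $\log k$ from their compressibility bound.

**Proposition 1.** *Under Assumption 7, $\psi_P(k;p)\le\theta+C(\log(1/p)/k)^{\kappa/2}$ for all $P\in\mathcal P_{0,1}(\theta)$ and $p\le1/e$.*

*Proof.* As in RK, we compare with the classifier $\operatorname{sgn}((Aw_\circ)^\top Ax-t_\circ)$. Let $S_A$ be the set where it differs from $\operatorname{sgn}(w_\circ^\top x-t_\circ)$. Then $a(A)\le\theta+\mu(S_A)$.

Put $\tau(x)=\min\{1,|w_\circ^\top x-t_\circ|/\|x\|\}$ and $\tau(0)=1$, and note that $0\notin S_A$. Applying Assumption 7 to $w_\circ\pm x/\|x\|$ with $\epsilon=\tau(x)/2$, and using polarisation, gives

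$$
\nu_k(x\in S_A)\le4\exp\{-k\tau(x)^2/(4C_{\rm JL})\}.
$$

For $u\in(0,1)$ and $s=u^{-\gamma/(\gamma+\rho)}$ we have

$$
\mu(\tau\le u)\le C_G(us)^\gamma+C_Ms^{-\rho}=(C_G+C_M)u^\kappa .
$$

The resulting bound is trivial for $u\ge1$. Take $u_0^2=4C_{\rm JL}\log(1/p)/k$. Summing over the shells $2^ju_0<\tau\le2^{j+1}u_0$ gives

$$
\int\mu(S_A\cap\{\tau>u_0\})\,d\nu_k(A)\le C\sum_{j\ge0}(2^{j+1}u_0)^\kappa\,p^{4^j}\le Cp\,u_0^\kappa .
$$

By Markov's inequality, $\mu(S_A)\le Cu_0^\kappa$ with probability at least $1-p$. ∎

*Proof of Theorem 4.* The noise condition implies Assumption 2 (Tsybakov, 2004, Proposition 1). Apply Lemma 1, Theorem 2(ii) and Proposition 1, noting that $\log(1/p)\le C(1+m^{-1}\log(1/\delta))$. Integrating over $\delta$ gives (3). ∎

### 4.2 Regression with a fast decaying covariance spectrum

Let $\mathcal V=[-\beta,\beta]$, and let the loss be bounded, Lipschitz and strongly convex. Write $[z]_\beta=\max\{-\beta,\min\{z,\beta\}\}$. Take $\mathcal F_k=\{u\mapsto[w^\top u+t]_\beta\}$ and use the median.

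Fix $W_{\max},C_{\rm sp}\ge1$, $\omega\in(0,1)$ and $\theta\in[0,1]$. The class $\mathcal P_{\mathcal L}(\theta)$ of RK consists of those $P$ that satisfy two conditions.

- Some predictor $[w_\circ^\top x+t_\circ]_\beta$ with $\|w_\circ\|\le W_{\max}$ has excess risk at most $\theta$.
- For each $j$, the $j$th largest eigenvalue of the covariance of $X$ is at most $C_{\rm sp}\omega^j$.

Our lower bound requires that labels can be noisy even when the best prediction is an endpoint of $\mathcal V$.

**Assumption 8 (Noise at the boundary).** There are distributions $Q_0,Q_1$ on $\mathcal Y$ with $\mathrm{KL}(Q_1,Q_0)<\infty$ such that $-\beta$ minimises the risk under $Q_0$, and no $v\in\mathcal V$ minimises both risks.

For the logistic loss, take Bernoulli laws with means $1/(1+e^\beta)$ and $1/2$. For the squared loss with $\mathcal Y=[-\beta',\beta']$ and $\beta'>\beta$, take laws on $\{-\beta',\beta'\}$ with means $-\beta$ and $0$.

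**Theorem 5.** *(a) Under Assumption 7 there is a constant $C_0$ such that, if $k=\lceil C_0\log_+n\rceil$, $m\ge\log(1/\delta)$ and $P\in\mathcal P_{\mathcal L}(\theta)$, then with probability at least $1-\delta$,*

$$
\mathcal E(\hat\phi)\le C\Big\{\frac{\log_+^2n+\log_+(1/\delta)}n+\theta\Big\}.
$$

*(b) Under Assumption 8 there are constants $c,n_0>0$ such that the following holds for $n\ge n_0$ and $d\ge\log n/\log(1/\omega)$. For every empirical predictor, some $P\in\mathcal P_{\mathcal L}(0)$ gives $\mathcal E(\hat\phi)\ge c\log^2n/n$ with probability at least $1/3$.*

*Proof of (a).* RK show that Assumption 2 holds with $\alpha=1$ (their Appendix A.4), and that $\psi_P(k)\le Ce^{-ck}+\theta$ on $\mathcal P_{\mathcal L}(\theta)$ (their Proposition 2). Apply Lemma 1 and Theorem 2(ii) with $C_0=1/c$. ∎

The rate in (a) is due to RK, whose bound attains it with an ensemble of size nearly linear in $n$. Part (b) is proved in Section 6.1. When $W_{\max}\ge2\beta\omega^{-1/2}$, their Theorem 8 also gives the lower bound $c\theta$ on the minimax expected excess risk. (That theorem requires two labels with different optimal predictions, which Assumption 8 guarantees.) Taking $\delta=1/n$ in (a), we conclude that the minimax rate is then exactly $\log^2n/n+\theta$.

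## 5 Proof of the general upper bound

We first construct approximate envelopes for the excess losses (Section 5.1). These give a deviation bound for one compression (Section 5.2), which we transfer to the ensemble (Section 5.3).

After dividing the loss by $b$, we may assume that $|g_\phi|\le1$. We use two standard inequalities. In both, $\mathcal H$ is a countable class with $|h|\le F\le1$ and $Ph^2\le\sigma^2$ for all $h\in\mathcal H$, the variable $Z$ is $\sup_{h\in\mathcal H}|(P_n-P)h|$, and $C$ is universal.

First, if $\mathcal H$ has pseudo-dimension at most $d_0$, where $d_0\ge1$, then

$$
\mathbb EZ\le C\Big(\sigma\sqrt{\frac{d_0L}n}+\frac{d_0L}n\Big),\qquad L=\log_+\frac{PF^2}{\sigma^2}.\tag{4}
$$

This is Corollary 5.1 of Chernozhukov, Chetverikov and Kato (2014), combined with Theorem 2.6.7 of van der Vaart and Wellner (1996). If $\sigma^2>PF^2$, apply it with $PF^2$ in place of $\sigma^2$.

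Second, by Talagrand's inequality (Bousquet, 2002), for each $t>0$, with probability at least $1-e^{-t}$,

$$
Z\le C\big(\mathbb EZ+\sigma\sqrt{t/n}+t/n\big).\tag{5}
$$

### 5.1 Approximate envelopes

The logarithm in (4) is large when the envelope $F$ is much larger than the individual functions. A set of predictors with small excess risk can indeed have a large envelope. However, Assumption 2 applies to *all* measurable predictors, including one that makes the worst choice at every $x$. This yields a small function that dominates every excess loss up to a controlled remainder.

**Lemma 6.** *Suppose that Assumptions 2 and 6 hold with $\alpha<1$. There is $K\ge C_B$, depending only on $C_B$, $q$ and $M$, with the following property. For all $0<r\le u\le1$, some measurable $G:\mathcal X\times\mathcal Y\to[0,1]$ satisfies*

$$
PG^2\le Ku^\alpha,\qquad P(|g_\phi|-G)_+^2\le Kru^{\alpha-1}\quad\text{whenever }\mathcal E(\phi)\le r.
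$$

*Proof.* Let $Q_x$ be a regular conditional distribution of $Y$ given $X=x$. Put

$$
g_{x,v}=\mathcal L(v,\cdot)-\mathcal L(\phi^*(x),\cdot),\qquad e(x,v)=Q_xg_{x,v},\qquad s(x,v)=Q_xg_{x,v}^2 .
$$

The functions $e$ and $s$ are measurable in $x$ and continuous in $v$. After discarding a null set of $x$, we have $e\ge0$. Let $\lambda=C_Bu^{\alpha-1}\ge1$ and

$$
H(x)=\max_{v\in\mathcal V}\{s(x,v)-\lambda e(x,v)\}\ge0 .
$$

By the measurable maximum theorem (Aliprantis and Border, 2006, Theorem 18.19), $H$ is measurable and the maximum is attained by a measurable predictor. Assumption 2, applied to that predictor, gives

$$
\int H\,dP_X\le C_B\sup_{z\ge0}\,(z^\alpha-u^{\alpha-1}z)\le C_Bu^\alpha,\tag{6}
$$

because the expression in parentheses is non-positive for $z\ge u$.

Fix $x$. Let $(\xi_i)$ be an orthonormal basis of the subspace $S$ that Assumption 6 provides for $Q_x$ and $\phi^*(x)$. Define

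$$
G_x=\min\Big\{1,\Big(2H(x)\sum_i\xi_i^2\Big)^{1/2}\Big\}.
$$

We claim that

$$
Q_xG_x^2\le2qH(x),\qquad Q_x(|g_{x,v}|-G_x)_+^2\le(M+2)\lambda e(x,v)\quad\text{for all }v.\tag{7}
$$

The first inequality is immediate. For the second there are two cases.

- If $\lambda e(x,v)\ge H(x)$, the left side is at most $s(x,v)\le2\lambda e(x,v)$.
- Otherwise $s(x,v)\le2H(x)$, so the orthogonal projection $h$ of $g_{x,v}$ onto $S$ has $Q_xh^2\le2H(x)$. By Cauchy–Schwarz, $h^2\le2H(x)\sum_i\xi_i^2$. Since $|g_{x,v}|\le1$, it follows that $(|g_{x,v}|-G_x)_+\le|g_{x,v}-h|$. The left side is therefore at most $Me(x,v)$.

It remains to make the choice measurable in $x$. Fix a countable algebra generating the Borel sets of $\mathcal Y$, and enumerate its simple functions with values in $\mathbb Q\cap[0,1]$ as $\Gamma_1,\Gamma_2,\dots$. They approximate $G_x$ arbitrarily well in $L^2(Q_x)$. Replacing $G_x$ by $\Gamma_i$ changes each left side of (7) by at most $2\|G_x-\Gamma_i\|_{L^2(Q_x)}$.

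Hence there is a first index $i(x)$ for which $\Gamma_{i(x)}$ satisfies (7) with $r$ added to both right sides. By continuity it suffices to test countably many $v$, so $i(\cdot)$ is measurable. Set $G(x,y)=\Gamma_{i(x)}(y)$. Integrating over $x$ and using (6), we obtain

$$
PG^2\le2qC_Bu^\alpha+r,\qquad P(|g_\phi|-G)_+^2\le(M+2)C_Bu^{\alpha-1}\mathcal E(\phi)+r .
$$

The lemma follows because $r\le ru^{\alpha-1}\le u^\alpha$. ∎

### 5.2 A deviation bound for a single compression

Fix $A$, let $\mathcal G_A=\{g_{f\circ A}:f\in\mathcal F_k\}$, and define

$$
W_A=\sup_{g\in\mathcal G_A}\big(|(P_n-P)g|-\tfrac12Pg\big)_+ .
$$

Passing to the countable subclass of $\mathcal F_k$ does not change $W_A$, so in this subsection we take $\mathcal G_A$ to be countable.

The next lemma cuts each excess loss into layers along the envelopes of Lemma 6. For general losses, these layers play the part of the noise-level regions of Hanneke, Wang and Xu (2026). Here they appear only in the analysis.

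**Lemma 7.** *In either case of Theorem 2, if $n>k$ and $k/n\le r\le1$, then*

$$
\Omega(r):=\mathbb E\sup_{g\in\mathcal G_A:\,Pg\le r}|(P_n-P)g|\le C\Big(\sqrt{\frac{Dr^\alpha}n}+\frac{Dr^{\alpha-1}}n\Big),
$$

*where an empty supremum is zero.*

*Proof.* Let $\mathcal G=\{g\in\mathcal G_A:Pg\le r\}$. Every $g\in\mathcal G$ has $Pg^2\le C_Br^\alpha$.

*Case (i).* Let $R=\mathbb E\sup_{g\in\mathcal G}|n^{-1}\sum_j\varepsilon_jg(X_j,Y_j)|$, with independent random signs $\varepsilon_j$. By Assumption 4, $\mathcal G$ contains a $(2\Lambda_{\rm Lip}/n)$-net of itself in $L^2(P_n)$ whose log-cardinality is at most $CD$. The maximal inequality for finite classes and Jensen's inequality give

$$
R\le \frac Cn+C\Big(\frac Dn\,\mathbb E\sup_{\mathcal G}P_ng^2\Big)^{1/2}.
$$

Symmetrisation and contraction give $\mathbb E\sup_{\mathcal G}P_ng^2\le C_Br^\alpha+8R$ and $\Omega(r)\le2R$. Solving for $R$ proves the claim, since $r^{\alpha-1}\ge1$.

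*Case (ii).* Composing with a fixed map and subtracting a fixed function do not increase pseudo-dimension, so $\mathcal G$ has pseudo-dimension at most $C_{\rm pd}k$. Applying (4) with $F=1$ and $\sigma^2=C_Br^\alpha\ge k/n$ proves the claim with $k\log_+(n/k)$ in place of $D$. It remains to prove it with $k/(1-\alpha)$ in place of $D$, for $\alpha<1$.

Let $J\ge1$ be the least integer with $4^J>r^{\alpha-1}$. Put $u_j=4^{j/(1-\alpha)}r$, so that $u_j\le1$ exactly when $j<J$. For $0\le j<J$, let $G_j$ be the function given by Lemma 6 with $u=u_j$. Let $G_J=1$, and set

$$
F_{-1}=0,\qquad F_j=\max_{0\le i\le j}G_i,\qquad T_jg=[g]_{F_j}-[g]_{F_{j-1}}\quad(0\le j\le J),
$$

where $[g]_F=\max\{-F,\min\{g,F\}\}$. Then $g=\sum_{j=0}^JT_jg$. Each class $T_j\mathcal G$ has three properties.

1. Its pseudo-dimension is at most $C_{\rm pd}k$. Indeed, at each point $z$ the value $T_jg(z)$ is a non-decreasing function of $g(z)$. Any set pseudo-shattered by $T_j\mathcal G$ is thus pseudo-shattered by $\mathcal G$.
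2. It has envelope $F_j$, and $PF_j^2\le(j+1)Ku_j^\alpha$.
3. Its second moments are at most $\sigma_j^2:=4^{1-j}Kr^\alpha$. For $j=0$ this follows from Assumption 2. For $j\ge1$ it follows from $|T_jg|\le(|g|-G_{j-1})_+$ and Lemma 6.

Since $PF_j^2/\sigma_j^2\le(j+1)4^{j/(1-\alpha)}$, the logarithm in (4) is at most $C(j+1)/(1-\alpha)$ for the $j$th layer. Hence

$$
\Omega(r)\le C\sqrt{\frac{kr^\alpha}{(1-\alpha)n}}\ \sum_{j=0}^J2^{-j}\sqrt{j+1}\ +\ \frac{Ck}{(1-\alpha)n}\sum_{j=0}^J(j+1).
$$

The first sum is bounded by a universal constant. The second is at most $(J+1)^2\le4^J\le4r^{\alpha-1}$. ∎

We pass to a tail bound by the usual weighting and peeling argument (Massart and Nédélec, 2006).

**Proposition 2.** *In either case of Theorem 2, there is a constant $C_1$ such that for every fixed $A$ and every $t>0$,*

$$
\mathbb P\Big(W_A>C_1\Big(\frac{D+t}n\Big)^{\frac1{2-\alpha}}\Big)\le e^{-t}.
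$$

*Proof.* Define $r$ by $r^{2-\alpha}=K_1(D+t)/n$, where $K_1\ge1$ is chosen below. If $r\ge1$, then $W_A\le2\le2r$. Otherwise $n>k$ and $r\ge k/n$. Consider

$$
Z=\sup_{g\in\mathcal G_A}\frac r{\max\{r,Pg\}}\,|(P_n-P)g| .
$$

Split $\mathcal G_A$ into $\{Pg\le r\}$ and the shells $\{2^{j-1}r<Pg\le2^jr\}$ for $j\ge1$. Lemma 7 gives

$$
\mathbb EZ\le\sum_{j\ge0}2^{1-j}\,\Omega(\min\{2^jr,1\})\le C\Big(\sqrt{\frac{Dr^\alpha}n}+\frac{Dr^{\alpha-1}}n\Big).
$$

The weighted functions are bounded by $1$ and have second moments at most $C_Br^\alpha$. By (5), with probability at least $1-e^{-t}$,

$$
Z\le C\Big(\sqrt{\frac{(D+t)r^\alpha}n}+\frac{(D+t)r^{\alpha-1}}n\Big)=Cr\,(K_1^{-1/2}+K_1^{-1}).
$$

Choose $K_1$ so that this is at most $r/2$. Then $|(P_n-P)g|\le\frac12\max\{r,Pg\}$ for all $g\in\mathcal G_A$, and so $W_A\le r/2$. We may take $C_1=2K_1$. ∎

### 5.3 Completing the proof of Theorem 2

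The members share one sample, so the variables $W_i=W_{A_i}$ are dependent. We control their mean $\overline W$ by the Jensen argument of RK (their Lemma 10).

**Lemma 8.** *With probability at least $1-\delta/2$,*

$$
\overline W\le C_1\Big(\frac{D+2\log(4/\delta)}n\Big)^{\frac1{2-\alpha}}.
$$

*Proof.* Put $U_i=(n(W_i/C_1)^{2-\alpha}-D)_+$, with mean $\overline U$. Proposition 2, applied conditionally on $A_i$, gives $\mathbb P(U_i>t)\le e^{-t}$. Hence $\mathbb Ee^{U_i/2}\le2$, and by convexity $\mathbb Ee^{\overline U/2}\le2$. So $\overline U\le2\log(4/\delta)$ with probability at least $1-\delta/2$. Finally, convexity of $z\mapsto z^{2-\alpha}$ gives $(\overline W/C_1)^{2-\alpha}\le(D+\overline U)/n$. ∎

The ensemble term in (1) is the cost of the members with bad compressions. A median can ignore them. The next lemma is a pointwise form of the classical use of medians to boost confidence (Nemirovsky and Yudin, 1983).

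**Lemma 9.** *Under Assumption 3(a), every $I\subseteq[m]$ with $|I|\ge3m/4$ satisfies $\mathcal E(\hat\phi)\le\frac4m\sum_{i\in I}\mathcal E(\hat\phi_i)$.*

*Proof.* Fix $x$, and let $e(v)\ge0$ be the conditional excess risk of $v$ at $x$. The inequality $e(v)\ge e(\hat\phi(x))$ holds either for all $v\le\hat\phi(x)$ or for all $v\ge\hat\phi(x)$. This is trivial when $\mathcal V$ has two points, and otherwise it follows from convexity. So at least $m/2$ indices satisfy $e(\hat\phi_i(x))\ge e(\hat\phi(x))$, and at least $m/4$ of them lie in $I$. Thus $e(\hat\phi(x))\le\frac4m\sum_{i\in I}e(\hat\phi_i(x))$. Now integrate over $x$. ∎

*Proof of Theorem 2.* Write $\psi=\psi_P(k;p)$ and $I=\{i:a(A_i)\le\psi\}$. The compressions are independent, so a union bound over subsets of $[m]$ gives

$$
\mathbb P(|I|<3m/4)\le2^mp^{m/4}=\delta/2 .
$$

We work on the event that $|I|\ge3m/4$ and the bound of Lemma 8 holds. This event has probability at least $1-\delta$.

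Let $\hat g_i=g_{\hat\phi_i}$. The definitions of $W_i$ and $\hat\phi_i$ give

$$
P_n\hat g_i\le\tfrac32a(A_i)+W_i+\tfrac1n,\qquad \mathcal E(\hat\phi_i)\le2P_n\hat g_i+2W_i .\tag{8}
$$

For the median, Lemma 9 and (8) yield

$$
\mathcal E(\hat\phi)\le12\psi+16\overline W+8/n .
$$

For the trimmed average, let $\zeta$ be the $\lceil m/2\rceil$th smallest of the numbers $P_n\hat g_i$. These numbers are ordered in the same way as the empirical risks. At least $m/4$ indices $i\in I$ have $P_n\hat g_i\ge\zeta$. Averaging the first part of (8) over them gives $\zeta\le\frac32\psi+4\overline W+1/n$. Every retained member has $P_n\hat g_i\le\zeta$. Averaging the second part of (8) over the retained members therefore gives

$$
\mathcal E(\hat\phi)\le\Lambda_{\rm qc}(2\zeta+4\overline W)\le\Lambda_{\rm qc}(3\psi+12\overline W+2/n).
$$

In both cases Lemma 8 gives the stated bound. If $m\ge\log(1/\delta)$, then $p\ge e^{-4}/256$, and so $\psi\le256e^4\psi_P(k)$. ∎

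## 6 Proofs of the lower bounds

We hide one exceptional point in each of several blocks. Sparse families of this kind were used by Massart and Nédélec (2006) and by Rakhlin, Sridharan and Tsybakov (2017) to show that logarithmic factors can be necessary. The work here is to fit them within our constraints.

Let $Q_0,Q_1$ be distributions on $\mathcal Y$, and let $e_0(v),e_1(v)$ be the excess risks of the prediction $v$ under them. Take distinct non-zero points $x_{ij}$, for $i\in[B]$ and $j\in[N]$, and take $\pi>0$ with $BN\pi\le1$. For $s\in[N]^B$, define $P_s$ as follows. Each $x_{ij}$ has mass $\pi$, and its label has law $Q_1$ if $j=s_i$ and law $Q_0$ otherwise. The remaining mass is at the origin, with a label law that does not depend on $s$.

**Lemma 10.** *Suppose that $N\ge16$, that $e_0+e_1\ge2\Delta>0$ on $\mathcal V$, and that $n\pi\,\mathrm{KL}(Q_1,Q_0)\le\frac14\log N$. For every empirical predictor there is an $s$ such that, under $P_s$, we have $\mathcal E(\hat\phi)\ge B\pi\Delta/4$ with probability at least $1/3$.*

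*Proof.* Draw $s$ uniformly. Call block $i$ solved if the conditional excess risk of $\hat\phi$ is less than $\Delta$ at each of its points. In a solved block, $s_i$ is the only $j$ with $e_1(\hat\phi(x_{ij}))<\Delta$, so $\hat\phi$ identifies $s_i$.

Condition on the other coordinates of $s$. Comparison with the distribution that uses $Q_0$ throughout block $i$ bounds the mutual information between $s_i$ and the sample by $n\pi\,\mathrm{KL}(Q_1,Q_0)$. By Fano's inequality, the block is solved with probability at most $(\frac14\log N+\log2)/\log N\le\frac12$.

The fraction of unsolved blocks thus has mean at least $1/2$, so it is at least $1/4$ with probability at least $1/3$. Each unsolved block contributes at least $\pi\Delta$ to the excess risk. ∎

We shall twice use the following points. Given $R>0$ and orthonormal vectors $\mathbf e_1,\dots,\mathbf e_{2B}$, put

$$
x_{ij}=R\{\cos(j\vartheta)\,\mathbf e_{2i-1}+\sin(j\vartheta)\,\mathbf e_{2i}\},\qquad w_s=\frac1{R\sqrt B}\sum_{i\in[B]}x_{is_i},\tag{9}
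$$

where $\vartheta$ is one $N$th of a full turn. Then $\|w_s\|=1$, $\ w_s^\top x_{ij}=RB^{-1/2}\cos((j-s_i)\vartheta)$, and $1-\cos\vartheta\ge8/N^2$.

### 6.1 Proof of the regression lower bound (Theorem 5(b))

Take $Q_0,Q_1$ from Assumption 8, and let $v_1$ minimise the risk under $Q_1$. By compactness, $\Delta:=\frac12\min(e_0+e_1)>0$. Use the points (9), with the law $Q_0$ at the origin and

$$
B=\Big\lfloor\frac{\log n}{8\log(1/\omega)}\Big\rfloor,\qquad N=\lceil n^{1/10}\rceil,\qquad \pi=\frac{\log N}{4n\,\mathrm{KL}(Q_1,Q_0)},\qquad R=\frac{2\beta\sqrt B}{1-\cos\vartheta}.
$$

For large $n$ we have $B\ge1$, $N\ge16$ and $BN\pi\le1$. We check that $P_s\in\mathcal P_{\mathcal L}(0)$.

The affine function $w_s^\top x+v_1-RB^{-1/2}$ equals $v_1$ at the points $x_{is_i}$. At every other point of the support it is at most $v_1-2\beta\le-\beta$. Its clipped version is therefore a Bayes predictor, and $\|w_s\|=1\le W_{\max}$.

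The covariance of $X$ is dominated by the second moment matrix, which has rank $2B$. The non-zero eigenvalues of that matrix equal

$$
\tfrac12N\pi R^2\le\beta^2BN^5\pi=O(n^{-1/2}\log^2n).
$$

For large $n$ this is at most $n^{-1/4}\le\omega^{2B}$, so the spectral condition holds.

Lemma 10 now gives the lower bound $B\pi\Delta/4\ge c\log^2n/n$. ∎

### 6.2 Proof of sharpness (Theorem 3)

For $\epsilon\le1/2$, the Kullback–Leibler divergence between Bernoulli laws with means $(1+\epsilon)/2$ and $(1-\epsilon)/2$ is at most $4\epsilon^2$.

*Part (a).* Write $\ell=\ell_\alpha(n/k)$ and set

$$
r=(k\ell/n)^{\frac1{2-\alpha}},\quad \epsilon=\tfrac12r^{1-\alpha},\quad B=\lfloor k/2\rfloor,\quad N=\lfloor48e^{\alpha\ell/4}\rfloor,\quad \pi=\frac{r^\alpha}{48B}.
$$

Use (9) with $R=1$. Let $Q_1$ and $Q_0$ be the laws on $\{-1,1\}$ with means $\epsilon$ and $-\epsilon$, and give the origin the label $-1$. Some Bayes classifier is then a halfspace with normal $w_s$, so $\psi_{P_s}(k)=0$.

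With $z=n/k\ge3$ we have $e^{\ell/4}r\le(\log z/\sqrt z)^{1/2}\le1$. The total mass $\mu_0=BN\pi$ of the blocks thus satisfies $\mu_0\le(e^{\ell/4}r)^\alpha\le1$. Since $(1-\alpha)\ell\le1$, it also satisfies $\mu_0^{1-\alpha}\le3\epsilon^\alpha$.

Suppose that $\phi$ differs from $\phi^*$ on mass $u$ within the blocks and on mass $u'$ at the origin. Then $\mathcal E(\phi)=\epsilon u+u'$ and

$$
Pg_\phi^2=u+u'\le\mu_0^{1-\alpha}u^\alpha+u'\le4\,\mathcal E(\phi)^\alpha .
$$

This verifies Assumption 2. Moreover,

$$
n\pi\,\mathrm{KL}(Q_1,Q_0)\le\frac{k\ell}{48B}\le\frac\ell{16},\qquad \log N\ge\log24+\frac{\alpha\ell}4\ge\frac\ell4 .
$$

Lemma 10 with $\Delta=\epsilon/2$ gives excess risk at least $r/768$ with probability at least $1/3$.

For the confidence term, let $t=\log(1/(4\delta))\in[1,n]$, and redefine $r=(t/n)^{1/(2-\alpha)}$ and $\epsilon=r^{1-\alpha}/2$. Put mass $r^\alpha$ on one non-zero point, with label mean $\epsilon$ or $-\epsilon$. Put the rest at the origin, with label $-1$. Assumption 2 holds as before, and the two sample laws have divergence at most $t$. By the Bretagnolle–Huber inequality, under one of them the point is misclassified with probability at least $e^{-t}/4=\delta$. This error costs $r/2$. Taking the larger of the two lower bounds proves (a).

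*Part (b).* Set

$$
r=\Big(\frac{k\log(n/k)}n\Big)^{\frac1{2-\alpha}},\quad \sigma=r^{\alpha/2},\quad \epsilon=\tfrac12r^{1-\alpha/2},\quad B=\lceil k\log(n/k)\rceil,\quad N=16,\quad \pi=\frac1{16B}.
$$

Take any distinct non-zero points $x_{ij}\in\mathbb R^k$. Let $Q_1$ and $Q_0$ be the laws on $\{-\sigma,\sigma\}$ with means $\epsilon\sigma$ and $-\epsilon\sigma$. Let $\mathcal F_k$ consist of the $16^B$ Bayes predictors, which equal $\sigma$ at the points $x_{is_i}$ and $-\sigma$ elsewhere.

At scales of $2\sigma$ or more, the covering number of $\mathcal F_k$ is $1$. At smaller scales it is at most $16^B\le\sigma^{-45k/\alpha}$, because $\log(1/\sigma)\ge\frac\alpha8\log(n/k)$. This verifies Assumption 4.

At a point with Bayes prediction $v^*$, write $\bar v=[v]_\sigma$. The conditional excess risk of $v$ is $e=|v-\bar v|+\epsilon|\bar v-v^*|$. Since $(2\sigma)^{2-\alpha}=4\epsilon^\alpha$, the squared excess loss is at most

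$$
2|v-\bar v|^2+2(2\sigma)^{2-\alpha}|\bar v-v^*|^\alpha\le10\,e^\alpha .
$$

Jensen's inequality then gives Assumption 2. Finally, $e_0+e_1\ge2\epsilon\sigma=r$ and $n\pi\,\mathrm{KL}(Q_1,Q_0)\le1/16$. Lemma 10 gives the lower bound $r/128$.

*Part (c).* Let $Y=X\in\{-1,1\}$, with $P(X=1)=u\in(0,1/2]$. Let $A$ be the zero map with probability $p_0=\delta^{1/m}$, and the identity otherwise. Then $\psi_P(1)=p_0u$. With probability $\delta$ all $m$ maps are zero. The predictor is then constant, so its excess risk is at least $u=\delta^{-1/m}\psi_P(1)$. ∎

The last example also shows why the untrimmed mean must be modified. Take $\mathcal V=[-1,1]$, the affine loss $(1-vy)/2$, and $p_0=\delta/m$. With probability at least $\delta/2$ some map is zero, and the mean of the members then has excess risk at least $u/m=\psi_P(1)/\delta$. This holds for all $m$ and $n$, so (2) fails for that rule.

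## 7 Conclusions

An ensemble of order $\log(1/\delta)$ compressions is necessary and sufficient for the excess risk to be bounded by the compressibility and the statistical error alone. For finite-rank losses and loss classes of pseudo-dimension $O(k)$, the statistical error is governed by $k\min\{\log_+(n/k),1/(1-\alpha)\}$, and empirical risk minimisers attain it.

Two questions are left open. For ensembles smaller than $\log(1/\delta)$, our upper and lower bounds on the factor multiplying $\psi_P(k)$ are of order $\delta^{-4/m}$ and $\delta^{-1/m}$. Also, Assumption 8 fails for the squared loss when $\mathcal Y=\mathcal V$, and we do not know the exact power of $\log n$ in that case.

## Appendix A. Verifying the assumptions

*Proof of Lemma 1.* If $\mathcal Y$ or $\mathcal V$ is finite, let $S$ be the span of the functions $g_v$ and take $M=0$.

For convex Lipschitz losses we split $g_v$ into a linear part and a Bregman divergence, as Carmon, Livni and Yehudayoff (2023) do in stochastic convex optimisation. Extend the loss to $\mathbb R^q$ by $\inf_{v'\in\mathcal V}\{\mathcal L(v',y)+\Lambda_{\rm Lip}\|v-v'\|\}$. The extension is convex and $\Lambda_{\rm Lip}$-Lipschitz.

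By first-order optimality, the risk has a subgradient at $v^*$ whose inner product with $v-v^*$ is non-negative for all $v\in\mathcal V$. Every subgradient of the risk is of the form $Q\xi$ for a measurable selection $\xi(y)\in\partial\mathcal L(v^*,y)$ (Bertsekas, 1973). The remainder $R_v=g_v-\xi^\top(v-v^*)$ therefore satisfies

$$
0\le R_v\le M:=2\Lambda_{\rm Lip}\operatorname{diam}\mathcal V,\qquad QR_v\le Qg_v .
$$

Hence $QR_v^2\le M\,Qg_v$, and we take $S$ to be the span of the $q$ coordinates of $\xi$.

For the last claim, each set $\{v:\mathcal L(v,y)\le t\}$ is empty or is the intersection of $\mathcal V$ with a closed interval. Whether $\mathcal L(f(u),y)>t$ is thus decided by comparing $f(u)$ with two thresholds. By Sauer's lemma, at most $(es/(k+1))^{2(k+1)}$ patterns occur on $s\ge k+1$ triples $(u,y,t)$. This is less than $2^s$ for $s=10(k+1)\le20k$. ∎
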